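\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[margin=1in]{geometry}
\usepackage{times,amssymb,amsmath,amsthm,physics,hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\hmin}{h_{\min}}
\newcommand{\hmax}{h_{\max}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\cO}{\mathcal{O}}

\title{Multi-level Quantum Speedup of Markov Chains from a Single Warm Start}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Li's multi-level approach prepares the stationary state of a discretized Markov
chain by refining the grid $r$ times. His theorem says that, up to logarithmic
factors, this costs as much as one warm-started quantum walk on the finest grid.
We give a short proof based on positivity: each stationary density lies above a
coarse step function of almost full mass, whatever the spectral gap. One state
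is therefore a warm start for all levels at once, and the circuits for the $r$
refinements telescope.
\end{abstract}

\section{Introduction}

For a reversible Markov chain with spectral gap $\delta$, Szegedy's quantum walk
\cite{szegedy} turns a warm start into the stationary state in about
$1/\sqrt{\delta}$ steps. Warm starts are commonly obtained from a slowly varying
sequence of $r$ chains \cite{ats,wa}, which multiplies the cost by $r$.
Li \cite{li} proposed to take the discretizations $P_h$ of one continuous chain,
with mesh size $h$ decreasing from $\hmax$ to $\hmin$. According to
\cite[Theorem 1]{li}, in dimension $d$ this scheme can be implemented at a cost
equivalent to
\begin{equation}\label{li}
 \cO\Big(\frac{d\gamma}{d-1}\,\frac{1}{\sqrt{\delta_{\hmin}}}\Big)
\end{equation}
steps of the finest walk, up to logarithmic factors, where $\gamma$ bounds the
ratio of consecutive gaps. His argument, the only one we know, compares each
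level with the next. It combines a perturbation bound for ergodicity
coefficients, a Bauer--Fike type bound for stationary densities, a gate count
for sparse walks, and a geometric series.

This paper replaces those steps by one pointwise inequality
(Lemma~\ref{minorant}), which shows that a single state overlaps the stationary
states of all levels. Standard amplitude amplification then gives the result
(Theorem~\ref{main}). No condition number appears, and the assumption involving
$\gamma$ is not used. Since \cite{li} does not specify the constant in
\eqref{li}, and uses $\delta$ both for the eigenvalue gap and for one minus the
ergodicity coefficient, we make the constant explicit and allow both meanings.

Several ingredients have precedents. Jaksch and Papageorgiou \cite{jp} pass from
one coarse grid directly to a fine grid in smooth Hermitian eigenproblems,
assuming that the discrete eigenvectors converge. Amplification from the uniform
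state is discussed for Markov chains in \cite[Section 3.1]{obd}, and Childs et
al.\ \cite[Appendix E]{childs} show that this state has a mesh-independent
overlap in a diffusion eigenproblem. Bounding densities from below is a classical
device for Markov operators \cite{ly}, and cellwise infima of a kernel are used
for discretization in \cite{hl}. What we add is a derivation of the common warm
start from Li's assumptions alone.

\medskip
\emph{Problem Setup. ---}
The setting is that of \cite{li}. Let $K(x,y)$ be a transition density on
$\D=[-1,1)^d$. It acts on probability density functions (PDFs) by
$(Kf)(y)=\int f(x)K(x,y)\,dx$, preserving positivity and integrals. The
\emph{levels} are the mesh sizes
\[
 \hmax,\quad \hmax/2,\quad\dots,\quad \hmin=2^{-r}\hmax,
 \qquad 1/\hmax\in\mathbb{N}.
\]
The number $r$ counts as a logarithmic factor; in \cite{li} it is
$\cO(\log\frac1\epsilon)$ for precision $\epsilon$.

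\medskip
\emph{Ulam-Galerkin projection. ---}
Cut $\D$ into $(2/h)^d$ cubes $\D_j(h)$ of side $h$, called $h$-bins. Let
$\Delta_h$ be the space of functions constant on each $h$-bin, and let $E_h$
average a function over each $h$-bin. The chain on level $h$ is
\[
 K_h=E_hKE_h,\qquad\text{with matrix}\qquad
 P_h(i,j)=h^{-d}\int_{\D_i(h)}\int_{\D_j(h)}K(x,y)\,dy\,dx .
\]
Write $\pi_h$ for its stationary distribution and $p_h\in\Delta_h$ for the
corresponding PDF.

We identify the basis state $\ket{j}$ with the indicator of $\D_j(h)$, normalized
in $L^2(\D)$. Then $\ket{\pi_h}=\sum_j\sqrt{\pi_h(j)}\ket{j}$ is the function
$\sqrt{p_h}$, and the uniform state $\ket{u}$ is the constant $2^{-d/2}$ on every
level. Interpolation is the inclusion $\Delta_{2h}\subset\Delta_h$, which appends
$d$ qubits in the state $\ket{+}$. We keep these qubits present from the start,
so that interpolation is the identity.

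\medskip
\emph{The multilevel approach. ---}
The scheme to be implemented is
\begin{equation}\label{diag}
 \ket{\pi_{\hmax}}\longrightarrow\ket{\pi_{\hmax/2}}\longrightarrow\cdots
 \longrightarrow\ket{\pi_{2\hmin}}\longrightarrow\ket{\pi_{\hmin}},
\end{equation}
where each arrow consists of an interpolation and quantum walks. The hypotheses
are Li's.

\medskip
\noindent\emph{Main Assumptions: The chains $P_h$ are ergodic and reversible,
with gaps $\delta_h>0$. There are constants $\gamma\ge1$ and $\Lambda>0$ such
that, on all levels $h<\hmax$, we have $\delta_h\le\gamma\delta_{2h}$ and, for
every PDF $f$,
\[
 \abs{K_hf(x)-K_hf(x')}\le\Lambda h
 \quad\text{whenever $x,x'$ lie in the same $2h$-bin.}
\]}

Here $\delta_h$ may be the eigenvalue gap, $1-\max\abs{\mu}$ over the eigenvalues
$\mu\ne1$ of $P_h$. It may also be $1-\tau_h$, as in \cite[Eq.~(15)]{li}, where
\[
 \tau_h=\max\Big\{\norm{K_hv}_1:\ v\in\Delta_h,\ \int v=0,\ \norm{v}_1=1\Big\}
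\]
is the ergodicity coefficient \cite{seneta}. An eigenfunction with $\mu\neq1$ has
integral zero, so $1-\tau_h$ is at most the eigenvalue gap. The lemmas below hold
for any positive lower bound $\delta_h$ on that gap.

Put $\lambda=2^d\Lambda$, the integral of the constant $\Lambda$ over $\D$. We use
the variation assumption in the form
\begin{equation}\label{bv}
 \abs{K_hf-E_{2h}K_hf}\le\Lambda h\int f
 \qquad\text{pointwise, for all } f\ge0 .
\end{equation}

\emph{Approximation properties. ---}
The main step approximates $p_h$ from below.

\begin{lemma}\label{minorant}
For any levels $h\le H$, there is $f\in\Delta_H$ with $0\le f\le p_h$ and
$\int f\ge1-2\lambda H$.
\end{lemma}

\begin{proof}
For a level $\ell\ge h$, let $f_\ell$ equal, on each $\ell$-bin, the minimum of
$p_h$ there. It is the largest element of $\Delta_\ell$ below $p_h$. Fix $\ell<H$
and put $g=Kf_\ell$. For each level $s$ with $h\le s\le\ell$ we have
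$f_\ell\in\Delta_s$, so $E_sg=K_sf_\ell$, and \eqref{bv} gives
$E_sg\ge E_{2s}g-\Lambda s$. These values of $s$ sum to less than $2\ell$. Hence
\[
 p_h=K_hp_h\ \ge\ K_hf_\ell=E_hg\ \ge\ E_{2\ell}\,g-2\Lambda\ell .
\]
The right side belongs to $\Delta_{2\ell}$, so it is at most $f_{2\ell}$.
Integrating gives $\int f_{2\ell}\ge\int f_\ell-2\lambda\ell$. Start from
$f_h=p_h$, sum over $\ell=h,2h,\dots,H/2$, and take $f=f_H$.
\end{proof}

\emph{The PDF Overlaps. ---}
A density that lies above a coarse step function cannot be concentrated. To
quantify this, set
\begin{equation}\label{kappa}
 h_0=\min\Big\{\hmax,\frac1{8\lambda}\Big\},\qquad
 \kappa=\sqrt2\,\Big(\frac{2}{h_0}\Big)^{d/2}.
\end{equation}
The constant $\kappa$ does not depend on $\hmin$, $r$ or any gap. When
$8\lambda\hmax\le1$, its square is twice the number of states of the coarsest
chain.

\begin{lemma}\label{overlap}
On every level $h$,
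\[
 \braket{u}{\pi_h}\ge\frac1\kappa
 \qquad\text{and}\qquad
 \braket{\pi_{\hmax}}{\pi_h}^2\ge1-\frac{4\lambda\hmax}{\delta_{\hmax}} .
\]
\end{lemma}

\begin{proof}
Let $H$ be the smallest level with $H\ge\max\{h,h_0\}$. If $H=h$, take $f=p_h$.
Otherwise $H<2h_0\le1/(4\lambda)$, and we take $f$ from Lemma~\ref{minorant}. In
both cases the masses $m_j$ of $f$ on the $H$-bins sum to at least $1/2$, and
\[
 \braket{u}{\pi_h}\ge\int\sqrt{2^{-d}f}
 =\Big(\frac H2\Big)^{d/2}\sum_j\sqrt{m_j}
 \ge\Big(\frac{h_0}2\Big)^{d/2}\Big(\sum_jm_j\Big)^{1/2}\ge\frac1\kappa .
\]
The second inequality serves only to improve the constant. It is proved from the
same lemma in Appendix~\ref{appA}.
\end{proof}

We use the quantum walk of \cite[Definition 1]{wa}. Let $Q$ be a unitary with
$Q\ket{i}\ket{0}=\ket{i}\sum_j\sqrt{P(i,j)}\ket{j}$, and let $S$ swap the two
registers. Then $W(P)$ is the reflection about
$\mathcal{A}=\operatorname{span}\{\ket{i}\ket{0}\}$ followed by the reflection
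about $Q^\dagger SQ\mathcal{A}$. A \emph{step} is a controlled use of $W(P)$ or
its inverse. Work qubits start in $\ket0$ and are omitted from the notation.
Errors are measured in norm, on all registers, up to a global phase. The quantum
ingredient is standard.

\begin{lemma}[\cite{wa,ylc}]\label{amplify}
Let $0<\epsilon\le1/2$ and $k\ge1$, and let $\ket\phi\in\Delta_h$ be a state with
$\braket{\phi}{\pi_h}\ge1/k$. There is a unitary circuit $U_h$ that maps
$\ket\phi$ to $\ket{\pi_h}$ within error $\epsilon$. It uses
$\cO\big(k\,\delta_h^{-1/2}\log^2\frac k\epsilon\big)$ steps of $W(P_h)$, and
$\cO(k\log\frac1\epsilon)$ calls to a circuit preparing $\ket\phi$ or to its
inverse.
\end{lemma}

Indeed, fixed-point search \cite{ylc} reaches error $\epsilon/2$ with
$L=\cO(k\log\frac1\epsilon)$ phase shifts $I+(e^{i\alpha}-1)\ketbra{\psi}{\psi}$,
where $\psi\in\{\phi,\pi_h\}$ and the angles depend only on $k$ and $\epsilon$.
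By \cite[Theorem 1 and Corollary 2]{wa}, a phase shift about $\ket{\pi_h}$ can be
applied to states in $\Delta_h$, within error $\eta$, using
$\cO(\delta_h^{-1/2}\log\frac1\eta)$ steps. (The angle there is $\pi/3$, but it
enters only through one phase gate on the work qubits and may be arbitrary.)
The errors add, so $\eta=\epsilon/(2L)$ suffices.

\medskip
\emph{Overall Computational Complexity. ---}
We can now state Li's theorem with all dependences shown. The implied constants
are absolute.

\begin{theorem}\label{main}
Under the Main Assumptions, for $0<\epsilon\le1/2$, Diagram \eqref{diag} is
implemented by a circuit that passes through each of its states within error
$\epsilon$ and has the following properties.
\begin{enumerate}
\item[(i)] With either meaning of $\delta_h$, it is equal, as a unitary, to a
circuit with
\begin{equation}\label{cost}
 \cO\Big(\frac{\kappa}{\sqrt{\delta_{\hmin}}}\log^2\frac\kappa\epsilon\Big)
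\end{equation}
steps of $W(P_{\hmin})$ and no other walk steps.
\item[(ii)] With $\delta_h=1-\tau_h$, even a stage-by-stage run that produces
every intermediate state takes at most \eqref{cost} steps on each level, and so
at most the logarithmic factor $r+1$ times \eqref{cost} in total.
\end{enumerate}
If $16\lambda\hmax\le\delta_{\hmax}$ and a circuit preparing $\ket{\pi_{\hmax}}$
is given, then $\kappa$ can be replaced by $2$.
\end{theorem}

\begin{proof}
Let $\ket\phi=\ket u$ and $k=\kappa$; for the last assertion, let
$\ket\phi=\ket{\pi_{\hmax}}$ and $k=2$. By Lemma~\ref{overlap}, we may apply
Lemma~\ref{amplify} with this same $\ket\phi$ on every level. Prepare
$U_{\hmax}\ket\phi$, and implement the arrow from level $2h$ to level $h$ by
$U_hU_{2h}^{-1}$. The state after this arrow is exactly $U_h\ket\phi$, which is
within $\epsilon$ of $\ket{\pi_h}$. The full product is
\[
 \big(U_{\hmin}U_{2\hmin}^{-1}\big)\cdots
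 \big(U_{\hmax/2}U_{\hmax}^{-1}\big)\,U_{\hmax}=U_{\hmin},
\]
which proves (i). For (ii), each $U_h$ occurs at most twice. For
$v\in\Delta_{2h}$ we have
$\norm{K_{2h}v}_1=\norm{E_{2h}K_hv}_1\le\norm{K_hv}_1$. Thus
$\tau_{2h}\le\tau_h$, and $\delta_h\ge\delta_{\hmin}$ on all levels.
\end{proof}

Since $d\gamma/(d-1)\ge1$, this gives \eqref{li}. The last step of the proof is
the comparison made in \cite[Lemma 3]{li}, whose error term turns out to be
unnecessary. In (ii) we have charged a coarse step as much as a fine one. With
the discount of $1/d$ per level used in \cite[Eq.~(23)]{li}, the factor $r+1$
becomes at most $d/(d-1)$.

The last assertion of the theorem concerns the regime in which Li's argument
operates. His cost formula divides by $\log(1/q_h)$, where $q_h\le Ch/\delta_h$ is
the loss of overlap, so it needs $h$ to be small compared with $\delta_h$ at every
refinement. It also does not charge for the first state. In this regime our
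constant is independent of $d$ and $\Lambda$. Moreover, by Lemma~\ref{overlap}
each $\ket{\pi_h}$ is then within angle $\pi/6$ of $\ket{\pi_{\hmax}}$.
Consecutive states thus have overlap at least $1/2$, and one may also amplify
directly from each level to the next, as Li does.

Two supplements are not needed for the proof. Appendix~\ref{appB} extends (ii) to
eigenvalue gaps when $\lambda h\le\delta_h$ on all levels. Appendix~\ref{appC}
shows that, without such a smallness condition, both that extension and the
independence of $d$ are false.

\medskip
\emph{Summary. ---}
Under Li's variation assumption, passing to minima over bins of side $H$ removes
at most $2\lambda H$ of the stationary mass. This supplies a warm start common to
all levels. The intermediate stages of the multi-level circuit then cancel, and
the resulting bound \eqref{cost} involves neither $r$ nor $\gamma$, even inside
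the logarithm.

\begin{thebibliography}{99}

\bibitem{ats} D.~Aharonov and A.~Ta-Shma.
Adiabatic quantum state generation and statistical zero knowledge.
In \emph{Proc.\ 35th ACM STOC}, pages 20--29, 2003.

\bibitem{bbbv} C.~H. Bennett, E.~Bernstein, G.~Brassard, and U.~Vazirani.
Strengths and weaknesses of quantum computing.
\emph{SIAM J. Comput.}, 26:1510--1523, 1997.

\bibitem{childs} A.~M. Childs, L.~Johnston, B.~Kiedrowski, M.~Vempati, and J.~Yu.
Quantum algorithms for heterogeneous PDEs: the neutron diffusion eigenvalue
problem. arXiv:2604.05098, 2026.

\bibitem{hl} L.~Herv\'e and J.~Ledoux.
State-discretization of $V$-geometrically ergodic Markov chains and convergence
to the stationary distribution. arXiv:1910.03366, 2019.

\bibitem{jp} P.~Jaksch and A.~Papageorgiou.
Eigenvector approximation leading to exponential speedup of quantum eigenvalue
calculation. \emph{Phys. Rev. Lett.}, 91:257902, 2003.

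\bibitem{ly} A.~Lasota and J.~A. Yorke.
Exact dynamical systems and the Frobenius-Perron operator.
\emph{Trans. Amer. Math. Soc.}, 273:375--384, 1982.

\bibitem{li} X.~Li.
Enabling quantum speedup of Markov chains using a multi-level approach.
arXiv:2210.14088, 2022.

\bibitem{obd} D.~Orsucci, H.~J. Briegel, and V.~Dunjko.
Faster quantum mixing for slowly evolving sequences of Markov chains.
\emph{Quantum}, 2:105, 2018.

\bibitem{seneta} E.~Seneta.
Sensitivity of finite Markov chains under perturbation.
\emph{Statist. Probab. Lett.}, 17:163--168, 1993.

\bibitem{szegedy} M.~Szegedy.
Quantum speed-up of Markov chain based algorithms.
In \emph{Proc.\ 45th IEEE FOCS}, pages 32--41, 2004.

\bibitem{wa} P.~Wocjan and A.~Abeyesinghe.
Speedup via quantum sampling.
\emph{Phys. Rev. A}, 78:042336, 2008. Numbering as in arXiv:0804.4259.

\bibitem{ylc} T.~J. Yoder, G.~H. Low, and I.~L. Chuang.
Fixed-point quantum search with an optimal number of queries.
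\emph{Phys. Rev. Lett.}, 113:210501, 2014.

\end{thebibliography}

\appendix

\section{Overlap with the coarsest state in Lemma \ref{overlap}}\label{appA}

Take $f$ from Lemma~\ref{minorant} with $H=\hmax$. Let $m_i$ be its masses on the
$H$-bins, $m=\sum_im_i$, and $\ket v=\sqrt f=\sum_i\sqrt{m_i}\ket i$.

Let $F_{ij}$ be the probability that the stationary chain $P_h$ is in the $H$-bin
$i$ and, one step later, in the $H$-bin $j$. By reversibility $F$ is symmetric,
and its entries sum to $1$. Replacing the initial density $p_h$ by $f\le p_h$
turns $F_{ij}$ into $G_{ij}=m_iP_H(i,j)$, because $f$ is constant on $H$-bins.
So $G_{ij}$ and $G_{ji}$ are both at most $F_{ij}$, and
\[
 \sqrt{G_{ij}G_{ji}}\ge\min\{G_{ij},G_{ji}\}\ge G_{ij}+G_{ji}-F_{ij}.
\]
The discriminant matrix $M_{ij}=\sqrt{P_H(i,j)P_H(j,i)}$ of \cite{szegedy} is
symmetric, is similar to $P_H$, and fixes $\ket{\pi_H}$. Summing over $i,j$ and
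using the gap of $M$ gives
\[
 2m-1\le\bra{v}M\ket{v}\le(1-\delta_H)\,m+\delta_H\braket{\pi_H}{v}^2 .
\]
Since $\sqrt{p_h}\ge\sqrt f$, $1-m\le2\lambda H$ and $\delta_H\le1$, we conclude
that
\[
 \braket{\pi_H}{\pi_h}^2\ge\braket{\pi_H}{v}^2
 \ge m-\frac{1-m}{\delta_H}\ge1-\frac{4\lambda H}{\delta_H}.
\]

\section{Eigenvalue gaps in Theorem \ref{main}(ii)}\label{appB}

Let $\delta_h$ be the eigenvalue gaps. Put $T=K_{\hmin}$,
$\pi_*=\min_j\pi_{\hmin}(j)$ and
$n=\lceil\delta_{\hmin}^{-1}\log(2/\pi_*)\rceil$. We show that
$\lambda h\le\delta_h$ implies $1/\delta_h\le4n$. If this condition holds on all
levels, then (ii) follows with one more logarithmic factor,
$\sqrt{\log(2/\pi_*)}$.

Choose a real $v\in\Delta_h$ with $K_hv=\mu v$, $\abs\mu=1-\delta_h$ and
$\norm v_1=1$; then $\int v=0$. We have $Tv-K_hv=\sum_{s<h}(I-E_{2s})K_sv$, the
sum being over levels. Applying \eqref{bv} to the positive and negative parts of
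$v$ gives $\norm{Tv-\mu v}_1\le\lambda h$. Since $T$ is an $L^1$ contraction,
\[
 \norm{T^nv}_1\ge\abs{\mu}^n-n\lambda h\ge1-2n\delta_h .
\]
On the other hand, $T$ is self-adjoint on $\Delta_{\hmin}$ for the norm
$\norm w_*^2=\int w^2/p_{\hmin}$, which satisfies
$\norm w_1\le\norm w_*\le\pi_*^{-1/2}\norm w_1$. Hence
$\norm{T^nv}_1\le(1-\delta_{\hmin})^n\pi_*^{-1/2}\le1/2$, and the claim follows.

\section{Two examples concerning the form of Theorem \ref{main}}\label{appC}

\emph{In general the constant must depend on $d$.}
Let $\hmax=1$ and $\hmin=1/2$. For $z\in\{0,1\}^d$, let $p$ be the indicator of
the set formed by the $z$-th subcube of each unit cube. This set has volume $1$.
Put $K(x,y)=p(y)$. Then $\Lambda=2$, all gaps equal $1$ in both senses, and the
coarse chain does not depend on $z$. With $Q$ acting on the second register only,
\[
 \ket{\pi_{1/2}}=\ket+^{\otimes d}\ket z,\qquad
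 W(P_{1/2})=\big(2\ketbra{\pi_{1/2}}{\pi_{1/2}}-I\big)\otimes
            \big(2\ketbra{0}{0}-I\big).
\]
A step can be simulated with $\cO(1)$ queries to an oracle marking $z$, and
preparing $\ket{\pi_{1/2}}$ finds $z$. Search among $2^d$ items needs
$\Omega(2^{d/2})$ queries \cite{bbbv}. So any algorithm that accesses the chains
only through their walks needs $\Omega(2^{d/2})$ steps, even if the coarse state
is free. Mixing $p$ with a sufficiently small amount of the uniform PDF makes the
chain ergodic and changes the walk arbitrarily little.

\medskip
\emph{In general the coarse eigenvalue gaps can be much smaller than the finest.}
Fix $d\ge2$ and $\hmax=1$, and let $\eta=\hmin$ be small. Split $\D$ into three
nonempty unions $A,B,C$ of unit cubes, and fix an $\eta$-bin $c\subset C$. Put
$a=\eta^{d+1}$ and $b=a\eta^d$. Each jump below lands uniformly in its target.
From $A$, jump to $c$ with probability $a$, and otherwise to $A$. From $B$, jump
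to $c$ with probability $b$, and otherwise to $B$. From $c$, jump to $A$ or $B$
with equal probability. From $C\setminus c$, jump to $A$.

The variation assumption holds with $\Lambda=1$, since $a/h^d\le h$. Let $c_h$ be
the $h$-bin containing $c$. The nonzero eigenvalues of $P_h$ are those of the
reversible chain on $(A,c_h,B)$ with matrix
\[
 \begin{pmatrix}1-a&a&0\\ 1-\theta&0&\theta\\ 0&b&1-b\end{pmatrix},
 \qquad\theta=\frac12\Big(\frac\eta h\Big)^d .
\]
For its two eigenvalues $\mu\ne1$, the numbers $1-\mu$ have sum $1+a+b$ and
product $a\theta+b(1-\theta)+ab$. Thus the eigenvalue gap is
$\delta_h=\Theta\big(a(\eta/h)^d\big)$, and $\gamma=\cO(2^d)$. Yet
$\delta_{1/2}^{-1/2}$ exceeds $\delta_{\hmin}^{-1/2}$ by a factor of order
$(2\eta)^{-d/2}$. A scheme that runs each level's walk for $\delta_h^{-1/2}$ steps
therefore takes more steps than \eqref{li} by a power of $1/\hmin$, while
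Theorem~\ref{main}(i) still applies. To make the chains ergodic, let $A$ also
jump to $C$ with a sufficiently small probability. Reversibility persists,
because the blocks $C\setminus c_h$, $A$, $c_h$, $B$ form a path and the
transition density is constant on each pair of blocks.

\end{document}
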